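# Routing to Parallel Servers Under Arbitrary Traffic—Sharp Regret Against Buffer-Limited Clairvoyant Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the multi-armed bandit with queues of Fu and Modiano without statistical assumptions on the traffic. Dispatchers send unit jobs over any bipartite graph to $M$ servers, and a completion at server $m$ is worth $v_m$, where $1>v_1>\dots>v_M>0$. Arrivals, which are bounded per slot, and offered services are arbitrary sequences of length $T$. A policy sees all queue lengths and may discard jobs. Its regret is measured against the best schedule that knows the entire traffic but never holds more than $B$ jobs in a queue.

When the ordering of the utilities is known, we give a policy whose regret is at most $B\sum_m(m-1)v_m$ for every $T$ and whose total backlog is at most $BM(M+1)/2$. Both values are exactly optimal, already for one dispatcher connected to all servers. No policy has a smaller worst-case regret as $T\to\infty$, and reducing the permitted backlog by one job makes the regret linear in $T$.

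When the utilities are unknown and observed with sub-Gaussian noise, an upper-confidence version has regret at most $v_1B\binom M2+(c(v)+o(1))\ln T$ for an explicit $c(v)$. With one fully connected dispatcher and Gaussian noise, no consistent policy improves on $c(v)$. Finally, if offered services are revealed after each slot, a single policy competes with every $B$ at once, at the price of a squared logarithmic factor on the term in $B$.

***Index Terms*—** Multi-armed bandits, adversarial queueing, routing, buffer augmentation.

## I. Introduction

A dispatcher that places a job in a server's queue is betting on the future. The job may be wasted at a valuable server that stops working, or spent at a poor server just before a better one runs empty. Fu and Modiano [1] combined this problem with learning: each server has an unknown utility, which is earned, and observed with noise, when the server completes a job. They showed that static routing can lose $\Omega(\sqrt T)$ over $T$ slots. They then introduced Priority-$K$, which uses the best server whose queue is at most $K$, and proved $O(\log^3T)$ regret for its upper-confidence version.

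That guarantee depends on statistical regularity. Arrivals and services are independent across slots, their rates are fixed, and the arrival rate is separated from the cumulative service rates. With several dispatchers, two further conditions on the network are needed. The related polylogarithmic bounds in [2], [3] also assume stationary stochastic traffic.

Yet Priority-$K$ never estimates a rate. This raises the question of whether logarithmic regret requires rates to exist at all. We show that it does not, and we identify separately what the queues cost and what learning costs.

We allow arbitrary arrival and service sequences on an arbitrary bipartite graph. The benchmark is a clairvoyant schedule whose only restriction is a buffer of $B$ jobs per server. It may change its routing in every slot, and the system may pass freely between underload, critical load and overload. Some restriction is unavoidable, since by Theorem 3 the regret can be linear in $T$ when $B$ is. Our results are as follows.

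1. **The cost of the queues.** Given the ordering of the utilities, the *Nested-Priority-$B$* policy has regret at most $B\sum_m(m-1)v_m$ and holds at most $B\binom{M+1}2$ jobs (Theorem 1). If some dispatcher is connected to all servers, the first value is the exact limit of the minimax regret as $T\to\infty$. The second is then the exact amount of storage needed for sublinear regret (Theorem 3).

2. **The cost of learning.** With unknown utilities and 1-sub-Gaussian noise, the regret is at most $v_1B\binom M2+(c(v)+o(1))\ln T$, where
$$c(v)=\sum_{1\le k<m\le M}\frac{2(v_k-v_{k+1})}{(v_k-v_m)^2}\tag{1}$$
(Theorem 2). The two costs add, and no logarithm multiplies $B$. For a fully connected dispatcher and Gaussian noise, $c(v)$ is optimal among consistent policies (Theorem 4).

3. **No buffer parameter.** If offered services are revealed after each slot, one policy has regret $O(\log T+B\log^2(2+B/\log T))$ simultaneously for all $B$ (Theorem 5).

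The policy applies thresholds to sets of servers. A set is called *starved* when its queues are short, in a sense that accounts for every possible content of the benchmark's buffers. The central fact is that the starved sets are always nested, so a single routing decision can help all those that a job can reach. The associated potential function does not depend on the ordering inside a set. For this reason, revising the ordering during learning has no switching cost.

Two lines of earlier work are closest to ours. The first is the sleeping bandit of Kleinberg, Niculescu-Mizil and Sharma [4], in which an adversary chooses the available arms and the optimal regret has the order of $c(v)\ln T$. There, availability is seen before each decision and decisions leave no backlog. We borrow their decomposition over consecutive gaps and their phased lower-bound instance. Learning has also been studied for packet scheduling with deadlines [5], with regret of order $\sqrt T$ against a fraction of the offline optimum.

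The second line concerns adversarial networks with known objectives. Neely [6] competes with schedules that balance their queues within fixed windows. Liang and Modiano [7] obtain regret proportional to the window length in such a model. They also introduce a benchmark with bounded peak backlog, close to ours, for which their bounds grow as a power of $T$.

Giving the online policy more storage than the benchmark goes back to Sleator and Tarjan [8]. For single-commodity routing, balancing rules keep queues bounded at full load whenever an offline schedule can [9], [10]. The invariants over sets of nodes in [10] are a precursor of our potential. With admission control, a $1-\epsilon$ fraction of the optimal throughput is attainable with buffers proportional to $1/\epsilon$ [11]. To our knowledge, the two exact values above are new, as is logarithmic learning regret against a clairvoyant schedule with queues under arbitrary traffic.

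Section II gives the model, and Section III develops starved sets. Section IV presents the policies, and Section V proves the lower bounds. Section VI removes the parameter $B$, and Section VII concludes.

## II. Model and Problem Formulation

### A. System Model

There are $M\ge2$ servers and any number of dispatchers, each connected to a subset of the servers. The queue length of server $m$ is $Q_m$, and all queues start empty. Each slot $t=1,\dots,T$ has two stages.

- At most $C$ jobs arrive in total, one at a time. Each is immediately and irrevocably sent to a server connected to its dispatcher, or is discarded.
- Each server $m$ offers an integer number $c_m(t)\ge0$ of service units. A unit completes one job if the queue is nonempty and is lost otherwise.

The *traffic* $\omega$ lists the jobs, their dispatchers and the offered services. It is arbitrary. A policy may be randomized and sees all current queue lengths, but it sees no future traffic. Except in Section VI, our policies do not observe lost service units.

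The utilities are distinct numbers in $(0,1)$. For the analysis, we label the servers so that $v_1>\dots>v_M$ and set
$$v_{M+1}=0,\qquad \Delta_k=v_k-v_{k+1},\qquad \Delta=\min_{1\le k\le M}\Delta_k .$$
The $i$-th completion at server $m$ earns $v_m$ and reveals $v_m+\epsilon_{m,i}$. The noise variables are independent and 1-sub-Gaussian, meaning that $\mathbb E e^{s\epsilon_{m,i}}\le e^{s^2/2}$ for all real $s$.

We write $[k]=\{1,\dots,k\}$ and $y(E)=\sum_{m\in E}y_m$. A *prefix* of an ordering of the servers is a set consisting of its first few servers.

### B. Problem Formulation

Let $B\ge1$ be an integer. A *$B$-schedule* routes or discards each job with full knowledge of $\omega$ and $v$, subject to no queue ever holding more than $B$ jobs. Let $\mathrm{OPT}_B(\omega)$ be the largest utility that a $B$-schedule earns by time $T$, and let $U_T(\pi,\omega)$ be the utility earned by policy $\pi$. The regret is
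$$R_T(\pi,B)=\sup_\omega\big\{\mathrm{OPT}_B(\omega)-\mathbb E\,U_T(\pi,\omega)\big\}.$$

Starred symbols refer to the benchmark schedule. If $X_m$ is the number of completions at server $m$, summation by parts gives
$$\sum_{m=1}^M v_m(X^*_m-X_m)=\sum_{k=1}^M\Delta_k\big(X^*([k])-X([k])\big).\tag{2}$$

Discarding is needed only for our backlog bounds. If it is forbidden, as in [1], run the policy on counters that simulate its queues, and send each job it would discard to any connected server. The real queues dominate the counters, so every simulated completion is accompanied by a real one. The regret upper bounds therefore remain valid.

### C. Insufficiency of Fixed Thresholds

The Generalized Priority-$K$ policy of [1] has linear regret in this model for every $K$. Take two dispatchers, connected to $\{1,2\}$ and $\{1,3\}$ respectively. In odd slots, a job arrives at the first dispatcher and server 2 offers one unit. In even slots, a job arrives at the second dispatcher and server 1 offers one unit.

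A 1-schedule earns $v_1+v_2$ every two slots. Under Priority-$K$, every odd slot starts with $Q_1\le K$, so server 2 never receives a job. A successful policy must sometimes pass over a better server that still has room.

## III. Preliminary Results

Fix $B$, an ordering $\mathcal O$ of the servers, and a queue vector $Q$.

*Definition 1:* A nonempty set $D$ of servers is *starved* if the following two conditions hold.

**(S1)** Every nonempty $E\subseteq D$ satisfies $Q(E)<B\big[|E||D|-\binom{|E|}2\big]$.

**(S2)** There is a prefix $P\supseteq D$ of $\mathcal O$ such that every $E\subseteq P\setminus D$ satisfies $Q(E)\ge B\big[|E||D|+\binom{|E|}2\big]$.

*Lemma 1:* Of any two starved sets, one contains the other.

*Proof:* Let $D$ and $D'$ be starved, with prefixes $P$ and $P'$ in (S2). We may assume that $P\subseteq P'$. Suppose that $E=D\setminus D'$ has size $e\ge1$. Since $E\subseteq P'\setminus D'$, condition (S2) for $D'$ and condition (S1) for $D$ give
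$$e|D'|+\binom e2\le \frac{Q(E)}B<e|D|-\binom e2 .$$
Hence $|D'|<|D|-e+1$. This means $|D'|\le|D\cap D'|$, so $D'\subseteq D$. □

Consider a job whose dispatcher is connected to the set $S$. By Lemma 1, if any starved set meets $S$, there is a smallest one, $D$. We call the routing decision *nested* if it sends the job to a server in $D\cap S$, and discards the job when no starved set meets $S$.

*Proposition 1:* If all decisions are nested, possibly with respect to changing orderings, then at all times
$$Q(E)\le B\Big[|E|M-\binom{|E|}2\Big]\qquad\text{for every }E\subseteq[M].\tag{3}$$

*Proof:* The bound holds initially, and service preserves it. Suppose that a job is about to join a server $m$ of a starved set $D$, and let $E\ni m$. Put $e=|E\cap D|\ge1$ and $e'=|E\setminus D|$, so that $|D|\le M-e'$. Applying (S1) to $E\cap D$ and (3) to $E\setminus D$ gives
$$\frac{Q(E)}B<e(M-e')-\binom e2+e'M-\binom{e'}2=|E|M-\binom{|E|}2 .$$
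Both sides of (3) are integers, so (3) still holds after the job is added. □

We next compare the policy with a benchmark whose queue vector is $Q^*\in\{0,\dots,B\}^M$. Define
$$f(D)=B\binom{|D|}2-Q(D)+Q^*(D),\qquad \phi(P)=\max_{D\subseteq P}f(D).$$
The function $f$ is integer-valued, and $\phi(P)\ge f(\emptyset)=0$. Convexity of $\binom d2$ in $d$ gives
$$f(D\cap D')+f(D\cup D')\ge f(D)+f(D').$$
The maximizers of $f$ over subsets of $P$ are therefore closed under intersection. In particular, there is a *smallest maximizer*, contained in all the others.

*Lemma 2:* If $P$ is a prefix of $\mathcal O$, then the smallest maximizer is empty or starved, whatever the value of $Q^*$.

*Proof:* Call it $D$, and let $d=|D|\ge1$. If $E\subseteq D$ has size $e\ge1$, then $f(D)>f(D\setminus E)$. Since $Q^*(E)\le Be$,
$$Q(E)<B\Big[\binom e2+e(d-e)\Big]+Be=B\Big[ed-\binom e2\Big].$$
This is (S1). If $E\subseteq P\setminus D$ has size $e$, then $f(D\cup E)\le f(D)$. Since $Q^*(E)\ge0$, we get $Q(E)\ge B[ed+\binom e2]$, which is (S2). □

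All our regret upper bounds come from the following sample-path inequality.

*Proposition 2:* Consider an interval of slots in which all decisions of the policy are nested. The policy may start from any queue vector, and it is compared with a $B$-schedule that starts empty. Let $P$ be a set that starts as $P_0$, can only shrink, and at each arrival is a prefix of the ordering in force.

Let $Z$ and $Z^*$ count the completions of the policy and of the schedule at servers that belong to $P$ just before the completion. Then
$$Z^*\le Z+B\binom{|P_0|}2 .$$

*Proof:* Process jobs and service units one at a time, and let $\Psi=Z^*-Z+\phi(P)$. Initially $\Psi\le B\binom{|P_0|}2$. Since $\phi\ge0$, it suffices to show that no event increases $\Psi$.

We use the following consequence of integrality:

(∗) If $m$ belongs to every maximizer and $Q_m-Q^*_m$ increases by one, then $\phi(P)$ decreases by one.

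*The set $P$ shrinks.* This cannot increase $\phi(P)$.

*A job arrives with server set $S$.* Let the schedule move first. If $\phi(P)$ does not increase, we are done, because the policy's move cannot increase it.

Otherwise $\phi(P)$ increases by one, and the server chosen by the schedule lies in every new maximizer. The smallest maximizer $D$ thus meets $S$, and it is starved by Lemma 2. By Lemma 1, the smallest starved set meeting $S$ is contained in $D$. The policy therefore sends the job to a server in $D$, and (∗) cancels the increase.

*Server $m$ offers a unit.* Nothing changes if $m\notin P$, or if both systems complete a job, or if neither does. So let $m\in P$.

If only the policy completes a job, $Z$ increases by one and $\phi(P)$ increases by at most one.

If only the schedule completes a job, then beforehand $Q_m=0$ and $Q_m^*\ge1$. Adding $m$ to a set that omits it strictly increases $f$, so every maximizer contains $m$. By (∗), $\phi(P)$ decreases by one, which cancels the increase in $Z^*$. □

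## IV. Routing Policies

### A. The Case of Known Utility Ordering

Let $\mathrm{pos}(m)$ be the position of server $m$ in $\mathcal O$.

**Algorithm 1** The Nested-Priority-$B$ Policy (NP)

**Require:** Parameter $B$ and ordering $\mathcal O$. For each arriving job, with server set $S$:

1. Compute the starved sets from the current queue lengths.
2. If none meets $S$, discard the job.
3. Otherwise, let $D$ be the smallest starved set that meets $S$. Send the job to a server $m\in D\cap S$ that minimizes $Q_m-B\cdot\mathrm{pos}(m)$.

Step 1 takes $O(M^3)$ operations. Applying (S1) and (S2) to singletons shows that $D=\{m\in P:Q_m<|D|B\}$, so there are at most $M^2$ candidates. After the queues are sorted, each candidate is tested using the partial sums of the longest queues in $D$ and of the shortest queues in $P\setminus D$.

*Theorem 1:* Run NP with the true ordering on any bipartite network. For every traffic, every $B$-schedule, every time and every $k$,
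$$X([k])\ge X^*([k])-B\binom k2 .\tag{4}$$
Consequently, for every $T$,
$$R_T(\pi^{NP},B)\le B\sum_{m=1}^M(m-1)v_m .$$
At all times, $Q_m\le MB$ for each $m$ and $Q([M])\le B\binom{M+1}2$. If every dispatcher is connected to all servers, then $Q_m\le mB$.

*Proof:* Proposition 2 with the fixed set $P=[k]$ gives (4). The regret bound follows from (2) and the identity
$$\sum_k\Delta_k\binom k2=\sum_m(m-1)v_m .$$
The first two backlog bounds are cases of (3).

For the last bound, (S1) gives $Q(D)<B\binom{|D|+1}2\le B\sum_{m\in D}m$. When $S=[M]$, the server selected in Step 3 therefore has $Q_m<mB$ before it receives the job. □

### B. The Case of Unknown Utility Ordering

*1) Confidence Bounds:* Let $T\ge3$ and $\beta=\ln T+2\ln\ln T$. Let $\bar v_{m,i}$ be the mean of the first $i$ observations of server $m$. After $n$ completions at that server, its index is
$$\hat v_m=\min_{1\le i\le n}\Big\{\bar v_{m,i}+\sqrt{2\beta/i}\Big\},$$
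with $\hat v_m=+\infty$ when $n=0$. The running minimum ensures that indices never increase.

Let $\mathcal G$ be the event that $\bar v_{m,i}+\sqrt{2\beta/i}\ge v_m$ for all $m$ and all $i\le CT$. For $k<m$, define
$$N_{k,m}=1+\sum_{i\ge1}\mathbb 1\Big\{\bar v_{m,i}+\sqrt{2\beta/i}\ge v_k\Big\}.$$
Both $\mathcal G$ and $N_{k,m}$ depend only on the noise variables. The following standard estimates are proved in the Appendix.

*Lemma 3:* The product $CT\cdot\mathbb P(\mathcal G^c)$ is bounded by a constant that depends only on $M$ and $C$. Moreover,
$$\mathbb E N_{k,m}\le1+\frac{2(1+\sqrt\beta)^2}{(v_k-v_m)^2}.$$

*2) The Policy:*

**Algorithm 2** The Upper-Confidence Nested-Priority-$B$ Policy (UCNP)

**Require:** Parameter $B$ and horizon $T$.

1. Keep $\mathcal O$ sorted by decreasing index, breaking ties arbitrarily.
2. Route each job by Algorithm 1 with the current $\mathcal O$.
3. After each completion, update the index of that server.

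*Theorem 2:* On every bipartite network, for all $B\ge1$ and $T\ge3$,
$$R_T(\pi^{UCNP},B)\le v_1B\binom M2+c(v)\,(1+\sqrt\beta)^2+\kappa,$$
where $\kappa$ depends only on $M$ and $C$, and $(1+\sqrt\beta)^2=(1+o(1))\ln T$. The total backlog never exceeds $B\binom{M+1}2$.

*Proof:* The backlog bound follows from Proposition 1. For the regret, fix $k$ and consider
$$P_k=\{m:\hat v_m\ge v_k\}.\tag{5}$$
This set starts as $[M]$, only shrinks, and is always a prefix of $\mathcal O$. Proposition 2 therefore applies to it over the whole horizon, however often the ordering changes.

On $\mathcal G$, we always have $[k]\subseteq P_k$, so $X^*([k])\le Z^*$. A server $m>k$ completes at most $N_{k,m}$ jobs while it belongs to $P_k$, so $Z\le X([k])+\sum_{m>k}N_{k,m}$. Hence, on $\mathcal G$,
$$X^*([k])-X([k])\le B\binom M2+\sum_{m>k}N_{k,m}.$$
Off $\mathcal G$, the loss in utility is at most $CT$. By (2) and $\sum_k\Delta_k=v_1$,
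$$R_T(\pi^{UCNP},B)\le v_1B\binom M2+\sum_{k<m}\Delta_k\,\mathbb EN_{k,m}+CT\,\mathbb P(\mathcal G^c).$$
Lemma 3 and (1) complete the proof. □

*Remarks:* (i) The proof is pathwise in the traffic. The bound thus also holds when the traffic reacts to the policy, with $\mathrm{OPT}_B$ evaluated on the realized traffic.

(ii) For random traffic, regret against the best unrestricted policy exceeds our bound by at most the shortfall of $\mathbb E\,\mathrm{OPT}_B$ relative to that policy. In the single-dispatcher model of [1], take $K=\Theta(\log T)$ as in [1, Theorem 1]. That theorem and its proof show that Priority-$K$ has $O(\log T)$ regret, and that in expectation only $O(1)$ jobs find every queue above $K$. Deleting those jobs gives a $(K+C)$-schedule. Theorem 2 with $B=K+C$ therefore gives $O(\log T)$ regret in the sense of [1].

## V. Lower Bounds

In this section, some dispatcher is connected to all servers, and only that dispatcher is used. At most one job arrives per slot, and each server offers at most one unit per slot.

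### A. The Cost of the Queues

*Theorem 3:* Let $T\ge(M+1)B$ and put
$$\theta=\frac{4M(M+1)^2B}{\Delta T}.$$
Let $\pi$ be any policy, which may be randomized and may know $v$, $B$ and $T$. Write $R=R_T(\pi,B)$. Then:

(a) $\displaystyle R\ge\frac{B}{1+\theta}\sum_{m=1}^M(m-1)v_m$.

(b) For every $k\le M$, there is a traffic under which $\mathbb E\,Q([k])\ge B\binom{k+1}2-\theta R$ at some time.

In particular, if $\pi$ always keeps $Q([k])\le B\binom{k+1}2-1$ for some $k$, then $R\ge1/\theta$, which is linear in $T$.

For fixed $v$ and $B=o(T)$, part (a) matches the regret in Theorem 1 up to a factor $1+o(1)$. Part (b) with $k=M$ matches its total backlog exactly. For a single dispatcher, the buffers $B,2B,\dots,MB$ of Theorem 1 meet all $M$ storage requirements with equality.

The proof offers the policy two continuations from an extremal state, in the spirit of vector balancing games [12].

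*Proof:* We build traffic from *rounds*, together with a $B$-schedule that is empty after each round. For each $k\in[M]$ there are two kinds.

- A *short $k$-round* lasts $kB$ slots. In each slot, one job arrives and server $k+1$ offers one unit. The schedule sends every job to that server and earns $kBv_{k+1}$. If $k=M$, no service is offered and the schedule discards the jobs.
- A *long $k$-round* begins with the same $kB$ slots. They are followed by $B$ slots without arrivals, in each of which servers $1,\dots,k$ offer one unit each. The schedule stores $B$ jobs at each of these servers and earns $B\sum_{m\le k}v_m$.

A *history* is a deterministic sequence of at most $n_0=\lfloor T/((M+1)B)\rfloor$ rounds. At the end of a history, let $\rho$ be the schedule's utility minus the policy's expected utility, and let $q=\mathbb EQ$. Padding with empty slots shows that $\rho\le R$. Define
$$F_j=\rho-\sum_{m=1}^M\min\{v_m,v_j\}\,q_m,\qquad j=1,\dots,M+1 .$$
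Then
$$F_{M+1}=\rho,\qquad F_{j+1}-F_j=\Delta_j\,q([j]).\tag{6}$$

*Step 1: the effect of one round.* Consider the policy's earned utility plus $\sum_m\min\{v_m,v_j\}Q_m$. This quantity increases by at most $v_j$ when a job arrives, and by at most $(v_m-v_j)^+$ when server $m$ offers a unit.

Use superscripts $s$ and $l$ for the histories obtained by appending a short or a long $k$-round to a given history. Taking $j=k+1$, the increase during a short round is at most the schedule's earnings $kBv_{k+1}$. Hence
$$F^s_{k+1}\ge F_{k+1}.\tag{7}$$

The policy behaves identically in law during the first $kB$ slots of the two rounds. Taking $j=k$ for the remaining $B$ slots of the long round gives
$$F_k^l-F_k^s\ge B\sum_{m\le k}v_m-kBv_{k+1}-B\sum_{m\le k}(v_m-v_k)=kB\Delta_k .\tag{8}$$

*Step 2: nearly extremal histories.* Let $\sigma_j(n)$ be the maximum of $F_j$ over the finitely many histories with at most $n$ rounds. It is nondecreasing in $n$ and lies in $[0,R]$. By the pigeonhole principle, some $n<n_0$ satisfies
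$$\sum_{j=1}^{M+1}\big(\sigma_j(n+1)-\sigma_j(n)\big)\le\eta:=\frac{(M+1)R}{n_0}.$$
Since $n_0\ge T/(2(M+1)B)$, we have $2M\eta/\Delta\le\theta R$.

Write $\sigma_j=\sigma_j(n+1)$ and $\lambda_k=(\sigma_{k+1}-\sigma_k)/\Delta_k$. By (6), $\lambda_1\ge0$.

*Step 3: a recursion.* Fix $k$ and take a history with at most $n$ rounds that attains $\sigma_{k+1}(n)$. Append a $k$-round to it. By (7) and (8),
$$F^s_{k+1}\ge\sigma_{k+1}-\eta,\qquad F_k^s\le F^l_k-kB\Delta_k\le\sigma_k-kB\Delta_k .$$
Let $z_k=q^s([k])$. By (6),
$$z_k\ge\lambda_k+kB-\eta/\Delta.\tag{9}$$
If $k<M$, then (6) and $q^s([k+1])\ge z_k$ also give $\sigma_{k+2}\ge F^s_{k+2}\ge\sigma_{k+1}-\eta+\Delta_{k+1}z_k$. Thus
$$\lambda_{k+1}\ge z_k-\eta/\Delta.\tag{10}$$

Iterating (9) and (10) from $\lambda_1\ge0$ accumulates an error of at most $2M\eta/\Delta$. Therefore, for all $k\le M$,
$$\lambda_k\ge B\binom k2-\theta R,\qquad z_k\ge B\binom{k+1}2-\theta R .$$
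The second inequality is (b). The first, together with $\sum_k\Delta_k<1$, gives
$$R\ge\sigma_{M+1}-\sigma_1=\sum_k\Delta_k\lambda_k\ge B\sum_m(m-1)v_m-\theta R,$$
which is (a). □

### B. The Cost of Learning

Call a family of policies $(\pi_T)$ *consistent* if $R_T(\pi_T,1)=O(T^a)$ for every $a>0$ and every assignment of distinct utilities in $(0,1)$ to the servers. By Theorem 2, UCNP is consistent whenever $B=T^{o(1)}$. The next result combines the instance of [4] with the change-of-measure argument of Lai and Robbins [13].

*Theorem 4:* With standard Gaussian noise, every consistent family satisfies
$$\liminf_{T\to\infty}\frac{R_T(\pi_T,1)}{\ln T}\ge c(v).$$
The same bound holds for any $B\ge1$, since $R_T(\pi,B)\ge R_T(\pi,1)$.

*Proof:* Use $M-1$ phases of $\lfloor T/M\rfloor$ slots, followed by empty slots. In every slot of phase $k$, one job arrives and each of the servers $k,\dots,M$ offers one unit. A job is then completed in its arrival slot or never. For any utilities, the best 1-schedule uses the best working server, so each slot contributes nonnegative regret.

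Let $Y_{k,m}$ be the number of completions at server $m$ in phases $1,\dots,k$, with $Y_{0,m}=0$. The regret is at least
$$\sum_{k<m}(v_k-v_m)\,\mathbb E[Y_{k,m}-Y_{k-1,m}]=\sum_{k<m}\Delta_k\,\mathbb EY_{k,m}.\tag{11}$$

Fix $k<m$. Let $\mathbb P'$ be the law obtained by changing $v_m$ to $v_k+\xi$, for a small $\xi>0$. Let $A$ be the event that at least half of the jobs in phase $k$ go to server $k$.

Under the original utilities, every job of that phase that does not go to server $k$ costs at least $\Delta_k$. Under the changed utilities, every such job that does go there costs $\xi$. Consistency thus implies $\mathbb P(A^c)+\mathbb P'(A)=O(T^{a-1})$ for all $a>0$.

By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ up to the end of phase $k$ is $\mathrm{KL}=\mathbb EY_{k,m}(v_k-v_m+\xi)^2/2$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\mathbb P(A^c)+\mathbb P'(A)\ge\frac12e^{-\mathrm{KL}}$. Letting $T\to\infty$ and then $a,\xi\to0$ gives
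$$\liminf_{T\to\infty}\frac{\mathbb EY_{k,m}}{\ln T}\ge\frac2{(v_k-v_m)^2}.$$
Substitution in (11) proves the theorem. □

Consider a fully connected dispatcher, Gaussian noise and $B=T^{o(1)}$. Theorems 2–4 show that the optimal regret among consistent policies is $\Theta(B+\log T)$. When $B=o(\log T)$, it is $(c(v)+o(1))\ln T$.

## VI. Extension to an Unspecified Buffer Size

We now assume that the offered services $c_m(t)$ are revealed at the end of each slot. The policy will double its parameter once its completions exceed, by a sufficient margin, anything that a schedule with half the buffer could have achieved.

For an interval $I$ of slots, let $X_I(P)$ be the policy's completions at servers in $P$ during $I$. Let $G_I(P,b)$ be the largest such number attainable by a $b$-schedule that starts $I$ empty.

The number $G_I(P,b)$ is a maximum flow value. Each job supplies one unit to the nodes $(m,t)$ of its connected servers in its arrival slot. Node $(m,t)$ has capacity $b$ and feeds $(m,t+1)$. If $m\in P$, it also feeds the sink with capacity $c_m(t)$. Thus $G_I(P,b)$ is computable in polynomial time and nondecreasing in $P$ and $b$. By the max-flow min-cut theorem, it is concave in $b$.

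**Algorithm 3** The Adaptive Nested-Priority Policy (ANP)

**Require:** Horizon $T$. Set $B_j=2^j\lceil\ln T\rceil$ for $j\ge0$.

1. In epoch $j=1,2,\dots$, run UCNP with parameter $B_j$. Queues and indices carry over between epochs.
2. After each slot, let $I$ be the epoch so far. End the epoch if some prefix $P$ of the current ordering satisfies
$$X_I(P)\ge G_I(P,B_{j-1})+jB_j .\tag{12}$$

*Theorem 5:* If offered services are revealed after each slot, then on every bipartite network, for all $T\ge3$ and simultaneously for all $B\ge1$,
$$R_T(\pi^{ANP},B)=O\Big(\log T+B\log^2\big(2+B/\log T\big)\Big).$$
The implied constant depends only on $M$, $C$ and $v$.

*Proof:* By Lemma 3, we may work on the event $\mathcal G$. Call a server $m\ge2$ *unsettled* while $\hat v_m\ge v_{m-1}$, and call all other servers *settled*. A settled server stays settled.

Let $N_j$ count the completions in epoch $j$ at servers that are unsettled just before the completion. Then $\sum_jN_j\le N:=\sum_{m\ge2}N_{m-1,m}$, and $\mathbb EN=O(B_0)$ by Lemma 3.

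Let $I$ be an initial part of epoch $j$, and let $P_k$ be the set (5) at the end of $I$. A server $m>k$ is unsettled as long as it belongs to the set (5). Proposition 2 therefore gives
$$G_I(P_k,B_j)\le X_I([k])+N_j+\binom M2B_j .\tag{13}$$

Fix a $B$-schedule for the whole horizon. It carries at most $MB$ jobs into any interval, so
$$X_I^*([k])\le G_I([k],B)+MB.\tag{14}$$
Let $r_{j,k}$ be its completions on $[k]$ in epoch $j$ minus those of the policy. By (2), the regret of epoch $j$ is $\sum_k\Delta_kr_{j,k}$. Put $J=\max\{0,\lceil\log_2(B/B_0)\rceil\}$.

*Epochs $j\le J$.* Here $B_{j-1}<B$. Let $I$ be the epoch without its last slot, and put $H=N_j+(M^2+j)B_j$. Test (12) fails on $I$, so
$$X_I([k])\le X_I(P_k)\le G_I(P_k,B_{j-1})+jB_j .$$
With (13), this gives $G_I(P_k,B_j)-G_I(P_k,B_{j-1})\le H$. By monotonicity, concavity and (13),
$$G_I([k],B)\le G_I(P_k,B_j)+\frac B{B_{j-1}}H\le X_I([k])+\frac{2B}{B_{j-1}}H .$$
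The schedule completes at most $MB$ jobs in the last slot. Hence (14) yields
$$r_{j,k}\le4B\big(N_j/B_j+M^2+j\big)+2MB .$$
These epochs contribute $O(B(N/B_0+J^2))$ in total.

*Epochs $j>J$.* Here $B\le B_{j-1}$. Let $I$ be the whole epoch. By (13) and (14), $r_{j,k}\le N_j+M^2B_j$ for every $k$.

Suppose that the epoch ends because a prefix $P$ satisfies (12). Let $k$ be the largest label of a settled server in $P$, with $k=0$ if there is none. For $1\le i<k$, we have $\hat v_i\ge v_{k-1}>\hat v_k$. Thus $[k]\subseteq P$, and all other members of $P$ are unsettled. It follows that
$$X_I([k])\ge X_I(P)-N_j\ge G_I([k],B)+jB_j-N_j .$$
If $k\ge1$, this and (14) improve the bound on $r_{j,k}$ by $jB_j$. If $k=0$, it says that $jB_j\le N_j$. In either case, the regret of the epoch is at most
$$2N_j+M^2B_j-\Delta jB_j .$$

Every epoch but the last ends through (12), and $B_{j+1}=2B_j$. The epochs $j>J$ therefore contribute at most
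$$2N+M^2B_{J+1}+\sum_{j\ge1}(2M^2-\Delta j)^+B_j=O(N+B+B_0).$$
Adding the two contributions and taking expectations completes the proof. □

The last sum makes the constant in this proof exponential in $M^2/\Delta$. We do not claim that Theorem 5 is sharp.

## VII. Conclusion

Against clairvoyant schedules with bounded buffers, logarithmic regret for the bandit with queues requires neither stationary traffic nor a special network topology. For a fully connected dispatcher and a known ordering, the long-horizon cost of routing online is exactly $B\sum_m(m-1)v_m$, and sublinear regret requires room for exactly $B\binom{M+1}2$ jobs. With unknown utilities, learning contributes a separate logarithmic term, whose coefficient is optimal for Gaussian noise.

Three questions remain open. We have not determined the best coefficient of $B$ when the ordering is unknown. Particular sparse networks may admit smaller constants. Finally, our policies read all queue lengths, and we do not know whether the same guarantees hold when each dispatcher sees only its own servers.

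## Appendix: Proof of Lemma 3

The first estimate uses the peeling argument of [15], and the second follows [14, Lemma 8.2].

Fix $m$, and put $S_i=\sum_{l\le i}\epsilon_{m,l}$ and $\alpha=1+1/\beta$. Since $\beta\ge1$, at most $1+2\beta\ln(CT)$ blocks $[\alpha^j,\alpha^{j+1})$ cover $[1,CT]$. The maximal inequality for exponential supermartingales gives
$$\mathbb P\Big(\exists\, i<\alpha^{j+1}:S_i\le-\sqrt{2\beta\alpha^j}\Big)\le e^{-\beta/\alpha}\le e^{1-\beta}.$$
A union bound over blocks and servers yields
$$\mathbb P(\mathcal G^c)\le\frac{eM\big(1+2\beta\ln(CT)\big)}{T\ln^2T},$$
which proves the first claim.

For the second claim, put $g=v_k-v_m$. By the Chernoff bound, the $i$-th indicator in $N_{k,m}$ has mean at most
$$\exp\Big(-\tfrac12\big[(g\sqrt i-\sqrt{2\beta})^+\big]^2\Big).$$
This expression is nonincreasing in $i$. Bounding its sum by an integral gives
$$\mathbb EN_{k,m}-1\le\frac{2\beta}{g^2}+\frac2{g^2}\int_0^\infty\big(y+\sqrt{2\beta}\big)e^{-y^2/2}\,dy\le\frac{2(1+\sqrt\beta)^2}{g^2}.\qquad\square$$
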